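# Unwinding Fees for Sequential Aggregation of Probabilistic Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market that aggregates a stream of forecasts should leave its price close to each forecast it absorbs. The SpanPM mechanism of Chen et al. (2026) computes a safe fee from the current Hessian and converges quadratically, but only locally and for a fixed interior belief. We introduce *UnwindPM*, which uses the same information and trade cap and charges for the cheapest bounded-speed liquidation of a trade. Its fee is convex, never exceeds SpanPM's, and keeps the same market guarantees. At every state and for every belief, the price error left by a best response is at most $\max\{2\kappa,1/\tau\}$ times the trader's expected profit, where $\kappa$ is the curvature-stability constant and $\tau$ is the cap. No safe fee computed from the current price and Hessian has a smaller constant. For Bayesian traders with evolving beliefs, expected total error over an infinite horizon is at most this constant times the worst-case loss. In contrast, SpanPM can accumulate error $\Omega(\sqrt T)$ in $T$ rounds on instances where UnwindPM accumulates $O(1)$. For softmax markets we also determine the exact progress of each trade.

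## 1 Introduction

Models and analysts revise their probability forecasts whenever news arrives. A prediction market combines these revisions by letting each forecaster trade against an automated market maker (Hanson, 2003). The quality of the aggregate depends on how much of each revision reaches the price.

The classical cost-function market maker charges an exact Bregman fee, and one uncapped trade moves its price to the trader's belief (Abernethy et al., 2013). Nueve and Waggoner (2025) replaced that fee by a quadratic upper bound, under which traders perform gradient descent. Chen et al. (2026) obtained a sharper bound by multiplying the local Hessian form by a function of the trade's span. Their Theorem 2 gives this mechanism, SpanPM, the standard market guarantees. Their Theorem 4 shows that prices converge to a fixed interior belief, eventually at a quadratic rate with an unspecified constant.

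**One multiplier damps the whole trade.** A bundle may combine a small correction on likely outcomes with a large position on a rare outcome. The rare position sets the span and so raises the charge on the correction. The trader then leaves a fixed fraction of the correction unmade. When beliefs keep moving, these residuals accumulate without bound.

We remove this effect by charging each part of a bundle according to the time needed to unwind it. Our contributions are:

- We construct a convex fee between the Bregman and SpanPM fees for every curvature-stable cost, with the same market guarantees (Theorem 1).
- We strengthen local quadratic convergence to an inequality valid at all states and beliefs (Theorem 2), and prove that its constant is optimal (Proposition 2).
- We bound total price error for fixed beliefs, including boundary beliefs, and for evolving Bayesian beliefs (Corollaries 1 and 2). For softmax we obtain a dimension-free trade count (Theorem 3).
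- We prove that SpanPM satisfies neither the trade count nor the evolving-belief bound (Section 5), so a better analysis of SpanPM could not give these results.

All proofs are in the appendix.

## 2 Preliminaries

**Market and cost functions.** There are $d\ge2$ outcomes. The cost $C:\mathbb R^d\to\mathbb R$ is convex and twice differentiable, with $C(q+\alpha\mathbf 1)=C(q)+\alpha$. Its prices $p_q=\nabla C(q)$ form a dense subset of the simplex $\Delta_d$. A trade $r$ pays $r_i$ in outcome $i$ and moves the state to $q+r$. Write $H_q=\nabla^2C(q)$ and $Q_q(r)=\langle r,H_qr\rangle$. The Bregman fee is
$$D_q(r)=C(q+r)-C(q)-\langle p_q,r\rangle=\int_0^1(1-\theta)\,Q_{q+\theta r}(r)\,d\theta. \tag{1}$$
We identify trades that differ by a multiple of $\mathbf 1$ and represent them in $E=\mathbf 1^\perp$.

**Curvature stability.** As in the price-discovery theorem of Chen et al., trade size is a norm $s$ on $E$, extended to ignore multiples of $\mathbf 1$. We assume throughout that, for some $\kappa>0$ and all $q,v$,
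$$e^{-\kappa s(v)}H_q\preceq H_{q+v}\preceq e^{\kappa s(v)}H_q. \tag{2}$$
A trade is *admissible* if $s(r)\le\tau$, where $\tau>0$. Put
$$A=\kappa\tau,\qquad K=\max\{2\kappa,1/\tau\}.$$
Price errors are measured in the dual norm $\|g\|_*=\max_{s(v)\le1}\langle g,v\rangle$.

**Price-plus-fee markets.** A trader pays $\langle p_q,r\rangle+\mathrm{Fee}(q,r)$. A *best response* for belief $\mu$ maximizes $\langle\mu-p_q,r\rangle-\mathrm{Fee}(q,r)$ over admissible trades. We write $\pi$ for the maximum, the trader's expected profit.

A fee is *$C$-dominating* if it is $o(\|r\|)$ as $r\to0$ and every admissible trade satisfies
$$\mathrm{Fee}(q,r)\ge D_q(r),\qquad \mathrm{Fee}(q,r)-\mathrm{Fee}(q+r,r)\le\langle p_{q+r}-p_q,r\rangle. \tag{3}$$
By Theorem 1 of Chen et al., such a fee preserves instantaneous prices, no arbitrage, expressiveness and information incorporation. Its worst-case loss is at most that of the Bregman fee.

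**Potential and loss.** Let $\Phi_\mu(q)=C(q)-\langle\mu,q\rangle$ and $G_\mu(q)=\Phi_\mu(q)-\inf\Phi_\mu$. The Bregman market's worst-case loss $B$ is the maximum of $G_\mu(q_0)$ over the vertices of $\Delta_d$. Since $G_\mu(q_0)$ is convex in $\mu$, it is at most $B$ for every belief.

**SpanPM.** Let $\omega^\pm(a)=\int_0^1(1-\theta)e^{\pm a\theta}d\theta$ and $\rho=\omega^+/\omega^-$. Thus $\omega^+(a)=(e^a-1-a)/a^2$. SpanPM charges
$$F^{\rm span}_q(r)=\omega^+(\kappa s(r))\,Q_q(r).$$
By (1) and (2), $D_q(r)\le F^{\rm span}_q(r)\le\rho(\kappa s(r))D_q(r)$. Chen et al. require $A\le A^\star\approx1.256$, the positive root of $e^A=1+2A$.

**Softmax running example.** For $C(q)=\frac1L\ln\sum_ie^{Lq_i}$ we use the spread $s(r)=\max_ir_i-\min_ir_i$. Then $\|p-\mu\|_*$ is total variation distance, $Q_q(r)=L\operatorname{Var}_{p_q}(r)$, and $G_\mu(q)=\mathrm{KL}(\mu\|p_q)/L$. Chen et al. use $\kappa=2L$, but every $\kappa\ge L$ is valid (Appendix A).

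## 3 Unwinding Fee Design

**Overview.** SpanPM's fee comes from applying (2) along the segment from $q$ to $q+r$. Stability also constrains the cost along every other path, and each path yields a valid upper bound on $D_q(r)$. We charge the smallest of these bounds.

### 3.1 UnwindPM: Pricing the Cheapest Liquidation

**Definition 1 (Unwinding fee).** A *schedule* for $r\in E$ is a path $v:[0,\infty)\to E$ with $v(0)=r$, with $v(u)=0$ for all large $u$, and with $s(v(u)-v(u'))\le|u-u'|$. UnwindPM charges
$$F_q(r)=\tfrac12Q_q(r)+X_q(r),\qquad X_q(r)=\inf_v\ \frac\kappa2\int_0^\infty e^{\kappa u}Q_q(v(u))\,du. \tag{4}$$

The liquidation is hypothetical, and the fee depends on the state only through $H_q$. Unwinding all positions proportionally at full speed gives exactly SpanPM's fee. A better schedule closes small positions early.

**Theorem 1 (Trade-wise guarantees).** *The fee $F_q$ is strongly convex on $E$, and for all $q,r$,*
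$$D_q(r)\le F_q(r)\le F^{\rm span}_q(r)\le\rho(\kappa s(r))\,D_q(r).$$
*If $A\le A^\star$, the fee is $C$-dominating.*

Strong convexity makes the best response unique and rules out other local optima. SpanPM's response problem, by comparison, is generally nonconvex.

### 3.2 Evaluating the Fee

**Proposition 1 (Softmax formula).** *Let $C$ be softmax and $p=p_q$. For $0\le u<s(r)$ there is a unique interval $I_u=[\alpha_u,\beta_u]$ of length $u$ with $\mathbb E_p(r-\beta_u)_+=\mathbb E_p(\alpha_u-r)_+$. Moreover,*
$$X_q(r)=\frac{\kappa L}2\int_0^{s(r)}e^{\kappa u}J_u(r)\,du,$$
*where*
$$J_u(r):=\min_{s(w)\le u}\operatorname{Var}_p(r-w)=\sum_ip_i\operatorname{dist}(r_i,I_u)^2.$$
*The fee can be evaluated with $O(d\log d)$ arithmetic operations, comparisons and exponentials.*

For a general cost with $A\le A^\star$, a convex program in $N^2$ vector variables evaluates the fee of an admissible trade to relative error $O(1/N)$ (Appendix B.4).

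## 4 Price Discovery Dynamics

Under the unwinding fee, the marginal surcharge in any unit direction is at most $\kappa$ times the fee itself. The nonlinear part of the true price impact obeys the same bound. We use these two facts to control the error that a trader leaves behind. The results of this section hold for every cap $\tau>0$.

### 4.1 From Local to Global Quadratic Bounds

**Theorem 2 (Price discovery under UnwindPM).** *Fix any state $q$ and any belief $\mu\in\Delta_d$, and put $g=p_q-\mu$. The best response $r$ and its profit $\pi$ satisfy*
$$\|p_{q+r}-\mu\|_*\ \le\ K\pi\ \le\ K\min\Big\{\Phi_\mu(q)-\Phi_\mu(q+r),\ \tfrac12\langle g,H_q^\dagger g\rangle\Big\}. \tag{5}$$

The cap may be active and the belief may lie on the boundary. For softmax with $\kappa=L$, the theorem gives
$$\mathrm{TV}(p_{q+r},\mu)\le\max\{2,1/A\}\,\mathrm{KL}(\mu\|p_q).$$

Call a fee rule *local* if, for given $s,\kappa,\tau$, it is a function of $(q,p_q,H_q,r)$ alone. Call it *safe* if it dominates $D_q(r)$ on admissible trades for every cost satisfying (2). SpanPM and UnwindPM are both local and safe.

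**Proposition 2 (The constant is optimal).** *Take $d=2$ with the spread norm, and fix $\kappa,\tau,K'>0$. Suppose that under a safe local rule, every cost satisfying (2), every state and every belief admit a best response with $\|p_{q+r}-\mu\|_*\le K'\pi$. Then $K'\ge K$.*

### 4.2 Convergence Guarantees

Let $q_{t+1}=q_t+r_t$ and $p_t=p_{q_t}$, where each $r_t$ is a best response under UnwindPM.

**Corollary 1 (A common belief).** *Suppose all traders hold a belief $\mu$ with $G_\mu(q_0)<\infty$. This covers every interior belief, and every belief if $B<\infty$. Then $p_t\to\mu$ and*
$$\frac{G_\mu(q_0)}\tau\ \le\ \sum_{t\ge0}\|p_t-\mu\|_*\ \le\ \|p_0-\mu\|_*+K\,G_\mu(q_0).$$
*The lower bound holds for every sequence of admissible trades. For interior $\mu$, also $\|p_{t+1}-\mu\|_*=O(\|p_t-\mu\|_*^2)$.*

The last claim recovers the rate of Chen et al. When $A\le\frac12$ we have $K=1/\tau$. In that case, on every instance, no capped mechanism has total error smaller than UnwindPM's by more than the initial error. This includes the capped Bregman market.

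**Corollary 2 (Evolving beliefs).** *Let $Y$ be a random element of $\Delta_d$ and let $q_0$ be deterministic. Suppose trader $t$ has belief $\mu_t=\mathbb E[Y\mid\mathcal G_t]$, where $q_t$ is $\mathcal G_t$-measurable. Then*
$$\mathbb E\sum_{t\ge0}\|p_{t+1}-\mu_t\|_*\le K\,\mathbb E\,G_Y(q_0)\le KB.$$

Taking $Y$ to be the indicator vector of the outcome gives Bayesian traders who observe the current state. The information sets $\mathcal G_t$ need not be nested, so private signals are allowed. For softmax with $\kappa=L$ and uniform initial prices, the bound is $\max\{2,1/A\}\ln d$.

### 4.3 Exact Dynamics for Softmax

Total variation says little about rare outcomes. The Hilbert distance $h_t=s(\ln(\mu/p_t))$, computed coordinatewise, is the largest error in any pairwise log-odds.

**Theorem 3 (Trade count).** *For softmax with $\kappa=L$ and a common interior belief,*
$$h_t-h_{t+1}=L\,s(r_t)=\min\big\{A,\ \ln\big(1+s(\mu/p_t)\big)\big\}. \tag{6}$$
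*For $0<\varepsilon\le1/e$, we have $h_T\le\varepsilon$ whenever*
$$T\ge\frac{h_0}{\min\{A,1/2\}}+\log_2\ln\frac1\varepsilon+3.$$

No trade can reduce $h_t$ by more than $Ls(r_t)$, so UnwindPM wastes none of its traded span. Every capped mechanism needs at least $(h_0-\varepsilon)/A$ trades, so the coefficient of $h_0$ is optimal when $A\le\frac12$.

## 5 Comparison with SpanPM

Chen et al. evaluate SpanPM by simulation in three settings. We prove a separation in each. Throughout, $C$ is softmax and $L$, $\kappa\ge L$ and $\tau$ are fixed. SpanPM traders choose global best responses.

### 5.1 Fee Calibration

**Proposition 3.** *Let $p_q=(\frac{1-\delta^3}2,\frac{1-\delta^3}2,\delta^3)$ and $r=(\delta,-\delta,\tau-\delta)$. As $\delta\downarrow0$, $F_q(r)/D_q(r)\to1$, while $F^{\rm span}_q(r)/D_q(r)\to2\omega^+(A)>1$.*

### 5.2 Repeated Forecast Aggregation

**Proposition 4.** *For every $N$ there is a three-outcome instance with a common interior belief and $h_0=3$ on which SpanPM has $h_N>2$.*

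SpanPM therefore has no trade count in terms of $h_0$ and $\varepsilon$, even in fixed dimension.

### 5.3 Evolving Beliefs

**Theorem 4 (Unbounded total error of SpanPM).** *For all large $T$ there are belief processes as in Corollary 2 for which $\mathbb E\sum_{t<T}\|p_{t+1}-\mu_t\|_*$ is $O(1)$ under UnwindPM, while under SpanPM it is*

1. *$\Omega(\sqrt T)$, with $d=2T+2$;*
2. *$\Omega(\sqrt{\ln T})$, with $d=3$.*

*The constants depend only on $L,\kappa,\tau$. Ties may be broken in any $\mathcal G_t$-measurable way.*

In particular, SpanPM does not satisfy the first inequality of (5) with any finite constant, since the proof of Corollary 2 would then apply to it.

## 6 Related Work

The closest work is Chen et al. (2026), which builds on Nueve and Waggoner (2025). We take from it the model, the notion of a dominating fee and the threshold $A^\star$, and we adapt its information-incorporation argument.

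Condition (2) is a form of quasi-self-concordance (Bach, 2010; Sun and Tran-Dinh, 2019). Lemma 2(a) below appears, for Euclidean norms, within the proof of Lemma 2.7 of Doikov (2023), who also notes that the model based on $\omega^+$ is nonconvex. Newton methods for this class have linear rates that depend on a sublevel-set diameter (Cohen et al., 2017; Karimireddy et al., 2018; Doikov, 2023). That diameter is infinite for boundary beliefs. Semenov et al. (2025) bound the decrease of a regularized Newton step below by a multiple of $\|g_{t+1}\|_*^2/\|g_t\|_*$, where $g_t$ is the gradient. The decrease bound in (5) does not involve the old gradient, which is what allows beliefs to move.

Exact minimization over a ball decreases a convex function by at least the radius times the new gradient norm (Gruntkowska et al., 2025; Gruntkowska and Richtárik, 2025). For $A\le\frac12$, Theorem 2 attains the same inequality with an upper model built from one Hessian. Comparing model and true gradients follows Nesterov and Polyak (2006). The fee borrows the running variance cost of optimal liquidation (Almgren and Chriss, 2001) and the scale-by-scale splitting of real interpolation (Bergh and Löfström, 1976). Its analysis uses standard dynamic-programming arguments.

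## 7 Conclusion

Optimizing the path along which curvature stability is applied gives a convex fee that is safe and no larger than SpanPM's. Under this fee, the remaining price error is bounded by the trader's profit with the best possible constant. Bounded market-maker loss then implies bounded total error, even as beliefs evolve.

## Limitations

Traders are myopic and risk-neutral and respond exactly. Information incorporation still uses $A\le A^\star$. Proposition 2 concerns local rules; a market that charges the exact Bregman fee without a cap still reaches an interior belief in one trade. We do not claim that $F_q$ is the pointwise smallest safe local fee. Outside softmax we give only an approximation scheme for evaluating it, while the guarantees concern the exact fee. The separations are worst-case constructions, and we report no experiments.

## References

- J. Abernethy, Y. Chen, and J. W. Vaughan. 2013. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 1(2).
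- R. Almgren and N. Chriss. 2001. Optimal execution of portfolio transactions. *Journal of Risk*, 3(2).
- F. Bach. 2010. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4.
- J. Bergh and J. Löfström. 1976. *Interpolation Spaces: An Introduction*. Springer.
- Y. Chen, R. Magauin, B. He, A. Aimoldin, S. Song, B. Xiao, Z. Iklassov, and X. Liu. 2026. Trade-adaptive aggregation of probabilistic financial forecasts. arXiv:2609.14042.
- M. B. Cohen, A. Madry, D. Tsipras, and A. Vladu. 2017. Matrix scaling and balancing via box constrained Newton's method and interior point methods. arXiv:1704.02310.
- N. Doikov. 2023. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.
- K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. 2025. The ball-proximal (="broximal") point method. arXiv:2502.02002.
- K. Gruntkowska and P. Richtárik. 2025. Non-Euclidean broximal point method. arXiv:2510.00823.
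- R. Hanson. 2003. Combinatorial information market design. *Information Systems Frontiers*, 5(1).
- S. P. Karimireddy, S. U. Stich, and M. Jaggi. 2018. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
- Y. Nesterov and B. T. Polyak. 2006. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108.
- E. Nueve and B. Waggoner. 2025. Smooth quadratic prediction markets. arXiv:2505.02959.
- A. Semenov, M. Jaggi, and N. Doikov. 2025. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710.
- T. Sun and Q. Tran-Dinh. 2019. Generalized self-concordant functions: A recipe for Newton-type methods. *Mathematical Programming*, 178.

## A Additional Preliminaries

We drop the subscript $q$ when the state is fixed. Gradients and subgradients are taken in $E$. Condition (2) makes the Hessian continuous. The remaining regularity that we need follows from the standing assumptions.

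**Lemma 1.** *Each $H_q$ is positive definite on $E$. For interior $\mu$, $\Phi_\mu$ is coercive on $E$.*

*Proof.* Suppose $v\in E$ and $Q_q(v)=0$. By (2), $H_xv=0$ for all $x$, so $\langle p_x,v\rangle$ is constant in $x$. Density of the prices makes $v$ a multiple of $\mathbf 1$, hence zero.

Next choose $d$ states whose prices $p^1,\dots,p^d$ are so close to the vertices that their convex hull contains a neighborhood of $\mu$ in $\Delta_d$. The tangent planes of $C$ at these states give $\Phi_\mu(q)\ge\max_i\langle p^i-\mu,q\rangle-c_1\ge c_2\|q\|-c_1$ on $E$, with $c_2>0$. ∎

**Softmax stability.** With expectations under $p_{q+\theta v}$,
$$\tfrac d{d\theta}\operatorname{Var}(r)=L\,\mathbb E\big[(r-\mathbb Er)^2(v-\mathbb Ev)\big].$$
The absolute value is at most $Ls(v)\operatorname{Var}(r)$. Integrating gives (2) with $\kappa=L$.

**Rescaling.** Multiplying states, trades, payments and $\tau$ by $L$, and dividing $\kappa$ by $L$, turns either softmax mechanism into its version with $L=1$. Prices and $A$ are unchanged.

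## B Proofs for Unwinding Fee Design

### B.1 Marginal Bounds

Let $R(r)=D(r)-\frac12Q(r)$, so that $\nabla R(r)=p_{q+r}-p_q-Hr$.

**Lemma 2.**
*(a) $\|\nabla R(r)\|_*\le\kappa D(r)$.*
*(b) $X$ is convex and $0\le X(r)\le(\omega^+(\kappa s(r))-\frac12)Q(r)$.*
*(c) Every $\xi\in\partial X(r)$ satisfies $\|\xi\|_*\le\kappa F(r)$ and $\langle\xi,r\rangle\ge3X(r)$.*

*Proof.* (a) The map $x\mapsto D_x(r)$ has gradient $p_{x+r}-p_x-H_xr$. For $s(z)\le1$ and $h>0$, (1) and (2) give $D_{q+hz}(r)\le e^{\kappa h}D_q(r)$. Subtract $D_q(r)$, divide by $h$, and let $h\downarrow0$. This yields $\langle\nabla R(r),z\rangle\le\kappa D(r)$.

(b) A convex combination of schedules is a schedule for the corresponding combination of trades, and the integral in (4) is convex in $v$. Hence $X$ is convex. Clearly $X\ge0$ and $X(0)=0$. For $r\ne0$ and $a=\kappa s(r)$, the schedule $v(u)=(1-u/s(r))_+\,r$ costs
$$\frac a2\,Q(r)\int_0^1e^{a\theta}(1-\theta)^2d\theta=\big(\omega^+(a)-\tfrac12\big)Q(r),$$
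by integration by parts.

(c) Let $s(z)\le1$ and $h>0$. One way to unwind $r+hz$ is to move linearly to $r$ in time $h$ and then follow a schedule for $r$. Therefore
$$X(r)+h\langle\xi,z\rangle\le X(r+hz)\le\frac\kappa2\int_0^he^{\kappa u}Q(r+(h-u)z)\,du+e^{\kappa h}X(r).$$
Subtracting $X(r)$, dividing by $h$ and letting $h\downarrow0$ gives $\langle\xi,z\rangle\le\frac\kappa2Q(r)+\kappa X(r)=\kappa F(r)$.

If $v$ is a schedule for $r$ and $0<\theta<1$, then $u\mapsto\theta v(u/\theta)$ is a schedule for $\theta r$. It costs $\theta^3\frac\kappa2\int e^{\kappa\theta u}Q(v(u))\,du$, which is at most $\theta^3$ times the cost of $v$. Thus
$$\theta^3X(r)\ge X(\theta r)\ge X(r)-(1-\theta)\langle\xi,r\rangle.$$
Rearrange, divide by $1-\theta$, and let $\theta\uparrow1$. ∎

### B.2 Proof of Theorem 1

Lemmas 1 and 2(b) give strong convexity and $F\le F^{\rm span}$. In particular, $F(r)=o(\|r\|)$.

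Let $v$ be any schedule for $r$. It is Lipschitz, with $s(v')\le1$ almost everywhere. By Lemma 2(a), almost everywhere,
$$\frac d{du}\big[e^{\kappa u}R(v(u))\big]\ge e^{\kappa u}\big(\kappa R(v)-\kappa D(v)\big)=-\frac\kappa2e^{\kappa u}Q(v).$$
Integrating up to a time after which $v=0$ shows that $R(r)$ is at most the cost of $v$. Hence $R\le X$, which is $D\le F$.

It remains to prove the second condition in (3). It is trivial for $r=0$, so let $0<a=\kappa s(r)\le A^\star$. Then $a\,\omega^+(a)\le1$. The set of schedules does not depend on the state, and $Q_{q+r}\ge e^{-a}Q_q$. So $F_{q+r}(r)\ge e^{-a}F_q(r)$, and
$$\begin{aligned}
F_q(r)-F_{q+r}(r)&\le(1-e^{-a})\,\omega^+(a)Q_q(r)\le\frac{1-e^{-a}}a\,Q_q(r)\\
&\le\int_0^1Q_{q+\theta r}(r)\,d\theta=\langle p_{q+r}-p_q,r\rangle.
\end{aligned}$$
The last inequality uses $Q_{q+\theta r}\ge e^{-a\theta}Q_q$. ∎

### B.3 Proof of Proposition 1

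Let $\Psi(\alpha,\beta)=\mathbb E_p(r-\beta)_+-\mathbb E_p(\alpha-r)_+$. For $u<s(r)$, every interval of length $u$ misses some $r_i$. So $\alpha\mapsto\Psi(\alpha,\alpha+u)$ decreases strictly and continuously from $+\infty$ to $-\infty$, and has a unique zero.

Since $\Psi(\alpha,\alpha+u)$ is nonincreasing in $u$, so is $\alpha_u$. Since $\Psi(\beta-u,\beta)$ is nondecreasing in $u$, so is $\beta_u$. At the zero, the two expectations are equal and not both zero, so $\min r<\alpha_u\le\beta_u<\max r$. The intervals therefore grow from $\{\mathbb E_pr\}$ to $[\min r,\max r]$. Use the latter interval for $u\ge s(r)$.

Let $c(u)$ be $r$ clipped coordinatewise to $I_u$, and let $v(u)=r-c(u)$. Then $\mathbb E_pv(u)=0$. For $u<u'$, the entries of $c(u')-c(u)$ lie in $[\alpha_{u'}-\alpha_u,\ \beta_{u'}-\beta_u]$, an interval of length at most $u'-u$. Hence $v$ is a schedule, modulo $\mathbf 1$.

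Let $s(w)\le u<s(r)$, and shift $w$ by a constant so that its entries lie in $I_u$. Then $v_i(u)(c_i(u)-w_i)\ge0$ for every $i$, so
$$\operatorname{Var}_p(r-w)\ge\operatorname{Var}_p(v(u))+2\,\mathbb E_p[v(u)(c(u)-w)]\ge\operatorname{Var}_p(v(u)).$$
Equality holds for $w=c(u)$, which proves the formula for $J_u$. At time $u$, every schedule has the form $r-w$ with $s(w)\le u$. So $v$ minimizes the integrand of (4) at all times simultaneously.

The sets of coordinates above and below $I_u$ only shrink, which splits $[0,s(r)]$ into at most $d$ pieces. On each piece, $\alpha_u$ and $\beta_u$ are affine and $J_u$ is quadratic in $u$. After sorting $r$, running sums of $p_i$, $p_ir_i$ and $p_ir_i^2$ give each breakpoint and each integral in constant time. ∎

### B.4 Finite-Dimensional Evaluation

Let $0<a=\kappa s(r)\le2$, let $N\ge2$ be an integer, and put $\delta=s(r)/N$. Define
$$X_N=\min\ \frac{\kappa\delta}2\sum_{k=0}^{N^2}e^{\kappa(k+1)\delta}Q(z_k),$$
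subject to $z_0=r$, $z_{N^2+1}=0$ and $s(z_{k+1}-z_k)\le\delta$. We claim that
$$F(r)\le\tfrac12Q(r)+X_N\le\frac N{N-1}\,e^{2a/N}F(r).$$

For the first inequality, interpolate the $z_k$ linearly at times $k\delta$ and use convexity of $Q$.

For the second, take a schedule $v$ of cost $V$. Put $\theta=1-1/N$, $U=Ns(r)$ and $\hat v(u)=(1-u/U)_+\,v(\theta u)$. On $[0,U]$ the speed of $\hat v$ is at most $(s(r)+\theta u)/U+(1-u/U)\theta=1$. There we also have $(1-u/U)^2e^{\kappa(1-\theta)u}\le e^{(a-2)u/U}\le1$, so $\hat v$ costs at most $V/\theta$.

Extend $\hat v$ by $r$ for $u<0$, and let $z_k$ be its average over $[(k-1)\delta,k\delta]$. These points are feasible, and Jensen's inequality gives
$$X_N\le\tfrac12\kappa\delta e^{\kappa\delta}Q(r)+e^{2\kappa\delta}V/\theta.$$
Take the infimum over $v$ and use $1+xe^x\le e^{2x}$ at $x=\kappa\delta=a/N$. ∎

## C Proofs for Price Discovery Dynamics

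### C.1 Proof of Theorem 2

The trader minimizes the strongly convex function $\langle g,r\rangle+\frac12Q(r)+X(r)$ over $\{r\in E:s(r)\le\tau\}$. At the minimizer there are $\xi\in\partial X(r)$ and a normal vector $n\in E$ with
$$g+Hr+\xi+n=0,\qquad\langle n,r\rangle=\tau\|n\|_*. \tag{7}$$
Pair (7) with $r$. Lemma 2(c) gives $Q(r)+\langle\xi,r\rangle\ge2F(r)$, so
$$\pi=-\langle g,r\rangle-F(r)=Q(r)+\langle\xi,r\rangle+\tau\|n\|_*-F(r)\ge F(r)+\tau\|n\|_*.$$
By (7), the new error is $p_{q+r}-\mu=g+Hr+\nabla R(r)=\nabla R(r)-\xi-n$. Lemma 2 and $D\le F$ then give
$$\|p_{q+r}-\mu\|_*\le\kappa D(r)+\kappa F(r)+\|n\|_*\le2\kappa F(r)+\|n\|_*\le K\pi.$$
Finally, $F\ge D$ gives $\pi\le\Phi_\mu(q)-\Phi_\mu(q+r)$, and $F\ge\frac12Q$ gives $\pi\le\frac12\langle g,H^\dagger g\rangle$. ∎

### C.2 Proof of Proposition 2

Write two-outcome costs as $C(q)=q_2+f(q_1-q_2)$, and put $x=r_1-r_2$. Then $s(r)=|x|$ and $\|g\|_*=|g_1|$. The function $\ell(x)=\kappa^{-1}\ln(1+e^{\kappa x})$ gives softmax with $L=\kappa$.

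*The bound $K'\ge1/\tau$.* Take $f=\ell$, $\mu=(\frac12,\frac12)$ and $q_1-q_2\to-\infty$. The error after any admissible trade tends to $\frac12$. A safe fee is nonnegative, so $\pi\le\tau/2$. Hence $K'\ge1/\tau$.

*The bound $K'\ge2\kappa$.* For $m>0$ let
$$f(x)=\theta\ell(x-m)+(1-\theta)\ell(x+2m),\qquad\tilde f(x)=x+f(-x),$$
with $\theta\in(0,1)$ chosen so that $f'(0)=\frac12$. Both costs have dense price range. Both satisfy (2), which is preserved by shifts, mixtures and reflection.

Put $h=f''(0)$ and $\gamma=f'''(0)/h$. As $m\to\infty$, we have $\theta\to\frac12$ and $\ell''(2m)/\ell''(-m)\to0$. Since $\ell'''=\kappa(1-2\ell')\ell''$, it follows that $\gamma\to\kappa$.

Fix $m$. At $q=0$ the two markets have the same price and Hessian, hence the same fee. Let $\pi(b)$ be their common optimal profit for belief $(\frac12+b,\frac12-b)$. Safety for $f$ gives, as $b\downarrow0$,
$$\pi(b)\le\sup_x\big\{bx-f(x)+f(0)+\tfrac x2\big\}=\frac{b^2}{2h}-\frac{\gamma b^3}{6h^2}+O(b^4). \tag{8}$$

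Let $x(b)$ be the assumed best response in the market $\tilde f$. By hypothesis and (8),
$$\tilde f'(x(b))-\tfrac12\ge b-K'\pi(b)\ge b-\frac{K'b^2}{2h}+O(b^3).$$
Since $\tilde f'''(0)=-\gamma h$, the increasing function $\tilde f'-\frac12$ has inverse $y\mapsto y/h+\gamma y^2/(2h^2)+O(y^3)$. Therefore
$$x(b)\ge\frac bh+\frac{(\gamma-K')b^2}{2h^2}+O(b^3).$$
The function $\pi$ is a maximum of affine functions of $b$, and $x(b)\in\partial\pi(b)$. The hypothesis also forces $\pi(0)\ge0$. Integrating gives
$$\pi(b)\ge\frac{b^2}{2h}+\frac{(\gamma-K')b^3}{6h^2}+O(b^4).$$
Comparison with (8) yields $K'\ge2\gamma$. Now let $m\to\infty$. ∎

### C.3 Proof of Corollary 1

Write $g_t=p_t-\mu$. Summing (5) gives the upper bound, and hence convergence.

For interior $\mu$, Lemma 1 makes $G_\mu(q_0)$ finite and the initial sublevel set compact in $E$. The iterates stay in this set, on which $H^\dagger$ is bounded. The last term of (5) then gives the quadratic rate.

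For the lower bound, consider any admissible sequence. Convexity gives $\Phi_\mu(q_t)-\Phi_\mu(q_{t+1})\le\tau\|g_t\|_*$. It also gives $\Phi_\mu(q_T)-\Phi_\mu(x)\le\|g_T\|_*\,s(q_T-x)$ for every $x$. Thus
$$\Phi_\mu(q_0)-\Phi_\mu(x)\le\tau\sum_{t<T}\|g_t\|_*+\|g_T\|_*\big(s(q_0-x)+T\tau\big).$$
If $\sum_t\|g_t\|_*$ diverges, there is nothing to prove. Otherwise $\liminf_TT\|g_T\|_*=0$, so the last term vanishes along a subsequence. Take the supremum over $x$. ∎

### C.4 Proof of Corollary 2

The fee is jointly continuous in $(q,r)$, by convexity in $r$ and (2). The unique best response is therefore continuous in $(q,\mu)$, so $r_t$ is $\mathcal G_t$-measurable. It is also bounded, so $\mathbb E\langle\mu_t,r_t\rangle=\mathbb E\langle Y,r_t\rangle$. Because the fee dominates $D$,
$$\mathbb E\sum_{t<T}\pi_t\le\mathbb E\big[\langle Y,q_T-q_0\rangle-C(q_T)+C(q_0)\big]\le\mathbb E\,G_Y(q_0). \tag{9}$$
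Apply Theorem 2 in each round and let $T\to\infty$. ∎

Inequality (9) uses only domination and measurability, so it also holds for SpanPM.

### C.5 Proof of Theorem 3

Rescale to $L=\kappa=1$, so that $\tau=A$. If $p=\mu$, all terms of (6) vanish. Otherwise the response is nonzero. Represent it by $x$ with $\mathbb E_px=0$, and put $\sigma=s(x)$ and $y=\mu/p$. Let $I_u$ and $v(u)$ be as in B.3, so that $0\in I_u$.

**Optimality condition.** The function $J_u$ is the squared distance to a closed convex set in the inner product $H$. It is therefore continuously differentiable, with gradient $2Hv(u)=2(p_iv_i(u))_i$ at $x$. It vanishes when $u$ exceeds the span, so we may differentiate under the integral in Proposition 1. This gives $(\nabla F(x))_i=p_i\psi(x_i)$, where
$$\psi(z)=z+\int_0^\sigma e^u\big(z-\operatorname{clip}_{I_u}(z)\big)\,du,\qquad z\in[x_{\min},x_{\max}].$$
Condition (7) becomes
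$$y_i=1+\psi(x_i)+n_i/p_i. \tag{10}$$
Since $\langle n,x\rangle=\frac\tau2\|n\|_1$, we have $n=0$ if $\sigma<\tau$. In all cases, $n_i>0$ requires $x_i=x_{\max}$, and $n_i<0$ requires $x_i=x_{\min}$.

**The span.** Because $I_u\subseteq[x_{\min},x_{\max}]$ has length $u$,
$$\psi(x_{\max})-\psi(x_{\min})=\sigma+\int_0^\sigma e^u(\sigma-u)\,du=e^\sigma-1.$$
The function $\psi$ is strictly increasing. So (10) gives $s(y)\ge e^\sigma-1$, with equality if $\sigma<\tau$. Hence $\sigma=\min\{A,\ln(1+s(y))\}$.

**No overshoot.** Let $U(z)=\min\{u:z\in I_u\}$. Then $\psi$ is Lipschitz, and $\psi'(z)=1+\int_0^{U(z)}e^udu=e^{U(z)}$ almost everywhere. We claim that $1+\psi(z)\le e^{U(z)}$.

For $z\le0$, this holds because $\psi(z)\le0$. For $z>0$, write $U=U(z)$. Then $z\le\beta_U\le U$, and $z-\beta_u\le\beta_U-\beta_u\le U-u$ for $u\le U$. So $\psi(z)\le U+\int_0^Ue^u(U-u)\,du=e^U-1$, as claimed.

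Applying (10) at a smallest coordinate of $x$ shows that $1+\psi(x_{\min})>0$. By the claim, $\chi(z)=\ln(1+\psi(z))-z$ is therefore well defined and nondecreasing.

After the trade, the log-ratios equal $\ln y_i-x_i$ up to a common constant. By (10), this quantity is at least $\chi(x_{\max})$ where $x_i=x_{\max}$, at most $\chi(x_{\min})$ where $x_i=x_{\min}$, and equal to $\chi(x_i)$ elsewhere. Also by (10), $y$ is largest at a largest coordinate of $x$ and smallest at a smallest one. The new Hilbert distance is thus
$$(\ln y_{\max}-x_{\max})-(\ln y_{\min}-x_{\min})=h_t-\sigma,$$
which proves (6).

**Counting trades.** Since $y_{\max}\ge1$, we have $s(y)=y_{\max}(1-e^{-h_t})\ge1-e^{-h_t}$. Put $A'=\min\{A,\frac12\}$. By (6),
$$h_t-h_{t+1}\ge\min\{A',\ \ln(2-e^{-h_t})\}.$$
After at most $h_0/A'$ trades, the second term is below $A'$, and it stays there. From then on, $h_t<\bar h:=-\ln(2-\sqrt e)<1.05$ and $h_{t+1}\le\varphi(h_t)$, where $\varphi(h)=h-\ln(2-e^{-h})$.

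We have $\varphi(0)=\varphi'(0)=0$ and $0<\varphi''(h)=2e^h/(2e^h-1)^2\le2$. So $\varphi$ is increasing and $\varphi(h)\le h^2$. One more trade brings the distance below $\varphi(\bar h)=\bar h-\frac12<0.55$, and the next brings it below $0.55^2<1/e$. After $k$ further trades it is at most $e^{-2^k}$. Take $k=\lceil\log_2\ln(1/\varepsilon)\rceil$. ∎

## D Proofs for the Comparison with SpanPM

### D.1 Proof of Proposition 3

For small $\delta$ we have $s(r)=\tau$ and $Q(r)=L\delta^2+O(\delta^3)$. Also $D(r)=\frac1L\ln\mathbb E_pe^{Lr}-\mathbb E_pr=\frac L2\delta^2+O(\delta^3)$. This gives the limit for SpanPM.

In Proposition 1, the choice $w=0$ gives $J_u=O(\delta^2)$ for $u<2\delta$. The choice $w=(\delta,-\delta,0)$ gives $J_u\le\tau^2\delta^3$ for $u\ge2\delta$. Hence $X(r)=O(\delta^3)$, and $F(r)/D(r)\to1$. ∎

### D.2 Proof of Proposition 4

Rescale to $L=1$ and $\kappa\ge1$. Take $p_0\propto(1,1,m)$ and $\mu\propto(e,1,e^3m)$, so that $h_0=3$. Suppose that along some sequence $m\downarrow0$ there are SpanPM paths with $h_N\le2$. On each path, the first $N$ trades have total span at least $1$.

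Pass to a subsequence along which these trades converge. The prices then converge, and the traders' objectives converge uniformly on the admissible set. So each limiting trade maximizes
$$bx-\omega^+(\kappa s(r))\,p_1p_2\,x^2,\qquad x=r_1-r_2,\quad b=\mu_1-p_1,$$
where $p=(p_1,p_2,0)$ and $\mu$ are the limiting price and belief in that round.

Initially $b>0$. Whenever $b>0$, the maximum is positive, so a maximizer has $x>0$. It also has $s(r)=x$, since otherwise moving $r_3$ into $[r_2,r_1]$ would increase the objective. Scaling the trade down cannot increase the objective, so
$$b\ge p_1p_2\frac{e^{\kappa x}-1}\kappa\ge p_1p_2(e^x-1).$$
The first price rises by $p_1p_2(e^x-1)/(1+p_1(e^x-1))<b$, so $b$ remains positive.

The log-odds of outcome 1 against outcome 2 thus start at $0$, rise by the span of each trade, and stay strictly below $1$. The limiting total span is less than $1$, a contradiction. ∎

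### D.3 The Residual Damping of SpanPM

**Lemma 3.** *Let $r$ be a SpanPM best response with profit $\pi$. Put $g=p_q-\mu$ and $\eta=1/(2\omega^+(\kappa s(r)))$.*

*(a) $\|p_{q+r}-\mu-(1-\eta)g\|_*\le K\pi$.*

*(b) For softmax there is $c_0=c_0(L,\kappa,\tau)>0$ with the following property. If $m>0$, $0<\lambda\le1$, $\kappa\pi<\lambda m/2$, and some outcome $j$ has $\mu_j\le2m$ and $|g_j|\ge\lambda m$, then $1-\eta\ge c_0\lambda$.*

*Proof.* If $r=0$, then $g=0$ and both claims are trivial. Otherwise put $u=s(r)$ and $w=\omega^+(\kappa u)$. On $\{s(v)\le u\}$, the function $\langle g,v\rangle+wQ(v)$ is at least the negative of the trader's profit, with equality at $r$. So $r$ minimizes it there, and some $n\in E$ satisfies
$$g+2wHr+n=0,\qquad\langle n,r\rangle=u\|n\|_*,\qquad\pi=wQ(r)+u\|n\|_*.$$
If $u<\tau$, the profit of $\theta r$ is stationary at $\theta=1$. Together with $(\omega^+)'\le\omega^+$, this gives
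$$\|n\|_*=\kappa\,(\omega^+)'(\kappa u)\,Q(r)\le\kappa wQ(r)\le\kappa\pi.$$

(a) We have $p_{q+r}-\mu-(1-\eta)g=\nabla R(r)-\eta n$. By Lemma 2(a) and $\eta\le1$, its norm is at most $\kappa wQ(r)+\|n\|_*$. This is at most $2\kappa\pi$ if $u<\tau$, and at most $K\pi$ if $u=\tau$.

(b) Put $\bar w=\omega^+(A)$. The hypotheses give $p_j\le2m+|g_j|\le3|g_j|/\lambda$. If $u<\tau$, then $|(Hr)_j|\le Lp_ju$ and $|n_j|\le\|n\|_*\le\kappa\pi<|g_j|/2$. Hence
$$\tfrac12|g_j|\le2\bar wLp_ju\le6\bar wLu\,|g_j|/\lambda.$$
Whether or not the cap is active, it follows that $u\ge\lambda\min\{\tau,1/(12\bar wL)\}$. Finally, $2w-1\ge\kappa u/3$, so $1-\eta\ge\kappa u/(6\bar w)$. ∎

### D.4 Proof of Theorem 4

**Construction.** Let $\sigma_t,\sigma'_t$, for $0\le t<T$, be independent uniform signs. Let $\mathcal G_t$ be generated by the signs through round $t$. Put $c=L/(200\kappa)$, $Z_{-1}=0$ and
$$Z_t=Z_{t-1}+\sigma_t\,c\,(1-|Z_{t-1}|)/\sqrt T.$$
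This is a martingale in $(-1,1)$ with $\mathbb EZ_t^2\le c^2$. The belief $\mu_t$ gives outcomes 1 and 2 the masses $M_t(1\pm Z_t)/2$. The remaining masses are as follows.

1. *The case $d=2T+2$.* Set $M_t=\frac12$, $\lambda=c$ and $m_t=m_*=1/(4T)$. The other outcomes form $T$ pairs, and each outcome starts with mass $m_*$. In round $t$, the masses of pair $t$ change permanently to $m_*(1\pm\lambda\sigma'_t)$.
2. *The case $d=3$.* Set $\lambda^2=(\ln T)/(8T)$, $m_0=1/100$ and $m_*=m_0T^{-1/4}$. Let $m_{t+1}=m_t(1+\lambda\sigma'_t)$ if $m_t\le\frac14$, and $m_{t+1}=m_t$ otherwise. In round $t$, outcome 3 has mass $m_{t+1}$, and $M_t=1-m_{t+1}$.

In both cases $\lambda\le\frac12$ and $M_t\ge\frac12$. The two sign sequences are independent, so $\mu_t$ is a martingale. Take $Y=\mu_{T-1}$ and $p_0=\mathbb EY$, and let $\Pi=\mathbb E\,G_Y(q_0)$.

In case 1, $\mathrm{KL}(Y\|p_0)\le\sum_i(Y_i-p_{0,i})^2/p_{0,i}=(Z_{T-1}^2+c^2)/2$, so $\Pi\le c^2/L$. In case 2, $\Pi\le B=(\ln100)/L$. Corollary 2 now gives the claim for UnwindPM.

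**Most rounds are ready.** Call round $t$ *ready* if $|Z_{t-1}|\le\frac12$ and $m_*\le m_t\le\frac14$. This event depends only on earlier signs. The first condition fails with probability at most $4c^2\le10^{-4}$. The second always holds in case 1.

In case 2, Markov's inequality gives $\Pr(m_t>\frac14)\le0.04$. On the event $m_t\le\frac14$ the process has not been stopped, so $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives
$$\ln(m_t/m_0)\ge\lambda\sum_{k<t}\sigma'_k-\tfrac18\ln T.$$
By Chebyshev's inequality, the right side is below $-\frac14\ln T$ with probability at most $8/\ln T$. So in both cases, for large $T$, each round is ready with probability at least $0.9$.

**Many rounds are damped.** Run SpanPM and put $g_t=p_t-\mu_t$. Condition on the earlier signs in a ready round, which fixes $p_t$.

Some outcome $j\ge3$ has belief $m_t(1+\lambda\sigma'_t)\le2m_t$. Its two possible values are $2\lambda m_t$ apart, so at least one value of $\sigma'_t$ gives $|g_{t,j}|\ge\lambda m_t$. Given $\sigma'_t$ as well, the two possible beliefs in outcome 1 are at least $c/(4\sqrt T)$ apart. So at least one value of $\sigma_t$ gives $\|g_t\|_*\ge c/(8\sqrt T)$. The expected number of ready rounds in which both events occur is at least $0.9T/4>T/5$.

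Profits are nonnegative. By (9), the expected number of rounds with $\kappa\pi_t\ge\lambda m_*/2$ is at most $2\kappa\Pi/(\lambda m_*)$. This is at most $8\kappa cT/L=T/25$ in case 1, and is $O(T^{3/4})$ in case 2.

Hence, for large $T$, at least $T/10$ rounds in expectation satisfy both $\|g_t\|_*\ge c/(8\sqrt T)$ and the hypotheses of Lemma 3(b). Lemma 3 and (9) give
$$\mathbb E\sum_{t<T}\|p_{t+1}-\mu_t\|_*\ \ge\ \mathbb E\sum_{t<T}(1-\eta_t)\|g_t\|_*-K\Pi\ \ge\ \frac{c_0c}{80}\,\lambda\sqrt T-K\Pi.$$
The right side is $\Omega(\sqrt T)$ in case 1 and $\Omega(\sqrt{\ln T})$ in case 2. ∎
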